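# SPARSE GRAPHS IN THE STRUCTURAL THREAT SET OF A GCN: SHARP BOUNDS FOR REWIRING AND PRUNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversarial analyses of graph convolutional networks (GCNs) admit every graph whose normalized filter is within spectral distance $\varepsilon$ of the clean filter. We determine how sparse such a graph can be. Every graph on $N$ nodes has a simple unweighted graph with $O(N/\varepsilon^6)$ edges in its threat set, and the exponent six is optimal. When the maximum degree is at most $\sqrt N$, the optimal exponent is four. Both differ from the exponent two of weighted sparsification. Edge insertions are essential: with deletions alone, the best guarantee is $N^{2-\Theta(\varepsilon)}$ edges, and no budget $\varepsilon<1$ guarantees a near-linear number. The rewiring construction chooses new degrees through an optimal stopping problem and rounds edges with a Kadison–Singer-type theorem. The resulting graph approximates the node representations of vanilla and residual GCNs simultaneously for all features and all norm-bounded weights.

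## 1 INTRODUCTION

A GCN sees a graph only through its normalized filter $g(A)$. Structural perturbations are therefore often measured by $\|g(A)-g(A')\|_2$. Anonymous (2027) take a ball in this distance as the threat set $\Delta_A$ in their stability analysis of Adam, and summarize it by its largest degree and filter norm. This leaves open which graphs the ball contains. Each graph is normalized by its own degrees, so two members can have very different numbers of edges.

We study the sparsest member. It measures how much of a graph an adversary can discard within the budget, and also how far a graph can be compressed without changing the GCN that runs on it. Spectral sparsification does not settle the matter, because it assigns a free weight to each retained edge. In an unweighted graph, the filter entry of an edge is fixed by the degrees of its endpoints. Thinning one region then forces changes in its neighbors.

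This motivates three questions. **(Q1) Existence.** Does every threat set contain a graph whose average degree depends only on the budget? **(Q2) Budget and Topology.** What is the optimal dependence, and which graphs are hardest? **(Q3) Pruning.** Do edge deletions suffice?

**Contributions.** Table 1 summarizes the answers.

- **Linear-Size Rewiring.** Every threat set contains a simple graph of average degree $O(\varepsilon^{-6})$. The bound improves to $O(\varepsilon^{-4})$ when no degree exceeds $\varepsilon^{-2}\sqrt N$.
- **Matching Constructions.** Both exponents are optimal. The transition occurs at maximum degree $\sqrt N$, up to factors depending only on $\varepsilon$.
- **Limits of Pruning.** Deletions can always reduce average degree $\bar d$ to $O(\bar d^{\,1-c\varepsilon})$, and this is optimal up to the constant $c$.

**Table 1:** Worst-case average degree needed for filter error $\varepsilon$, for small $\varepsilon$ and large $N$.

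| Input graph | Output graph | Average degree | Source |
|---|---|---|---|
| Arbitrary | Weighted subgraph | $O(\varepsilon^{-2})$ | Batson et al. (2012) |
| Regular | Unweighted subgraph | $O(\varepsilon^{-2})$ | Via Marcus et al. (2015) |
| $d_{\max}\le\sqrt N$ | Unweighted | $\Theta(\varepsilon^{-4})$ | Theorems 1 and 2 |
| Arbitrary | Unweighted | $\Theta(\varepsilon^{-6})$ | Theorems 1 and 2 |
| Arbitrary | Unweighted subgraph | $N^{1-\Theta(\varepsilon)}$ | Theorem 3 |

## 2 RELATED WORK

**Stability of graph filters.** Gama et al. (2020) bound changes in network outputs by operator-norm changes in the graph. Kenlay et al. (2021) bound the latter by degrees and edge flips. Nguyen et al. (2022) show that low-pass filters tolerate many rewirings that preserve community structure. These works give sufficient conditions for a given perturbation to be small. We optimize over all perturbations within the budget.

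**Spectral sparsification.** Batson et al. (2012) approximate any Laplacian within a factor $1\pm\varepsilon$ using $O(N/\varepsilon^2)$ weighted edges. This also approximates the degrees, and hence the filter. Marcus et al. (2015) yield equal weights when the normalized edge vectors are uniformly short, which covers the filters of regular graphs. Bansal et al. (2019) obtain unweighted sparsifiers of all graphs by allowing an additive error proportional to the average degree. That error does not control the filter at nodes of much smaller degree. To our knowledge, neither a linear-size guarantee for unweighted filters of arbitrary graphs nor a lower bound beyond $N/\varepsilon^2$ was known.

**Sparse graphs for GCNs.** DropEdge (Rong et al., 2020) and graph lottery tickets (Chen et al., 2021) delete edges during training. Srinivasa et al. (2020) give layerwise guarantees for weighted sparsifiers. Theorem 3 determines what deletion followed by renormalization can guarantee uniformly over features.

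## 3 PRELIMINARIES

### 3.1 Model Formulation and Threat Set

All graphs are simple, undirected, and unweighted, on the node set $\{1,\dots,N\}$. Put $\tilde A=A+I$, and write $i\sim j$ when $\tilde A_{ij}=1$, including $i=j$. Degrees include the loop: $d_i=\sum_j\tilde A_{ij}$. With $\tilde D=\operatorname{diag}(d_i)$, the filter (Kipf & Welling, 2017) and the random-walk matrix are
$$g(A)=\tilde D^{-1/2}\tilde A\tilde D^{-1/2},\qquad P=\tilde D^{-1}\tilde A.$$
We have $\|g(A)\|_2=1$ and $g(A)\sqrt d=\sqrt d$. Write $\operatorname{vol}(A)=\sum_i d_i$, $\bar d(A)=\operatorname{vol}(A)/N$, and $d_{\max}=\max_i d_i$. The number of edges is $N(\bar d(A)-1)/2$.

The structural threat set is
$$\Delta_A(\varepsilon)=\{A':\|g(A)-g(A')\|_2\le\varepsilon\}.$$
Its smallest average degrees under rewiring and pruning are
$$\operatorname{rew}_\varepsilon(A)=\min_{A'\in\Delta_A(\varepsilon)}\bar d(A'),\qquad \operatorname{prn}_\varepsilon(A)=\min_{A'\in\Delta_A(\varepsilon),\ A'\le A}\bar d(A').$$
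Inequalities, maxima, and minima of arrays are entrywise. The letters $c,C$ without subscripts denote positive absolute constants.

### 3.2 Rounding Tools

We use two published results.

**Fact 1 (Kyng et al., 2020).** *Let $\xi_e$ be finitely many independent real random variables with finite support, and let $u_e$ be vectors. Put $v=\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\|_2$. Some outcome satisfies*
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^\top\Big\|_2\le4\sqrt v.$$

**Fact 2 (Matrix Bernstein; Tropp, 2012).** *Let $M_e$ be independent centered symmetric $n\times n$ matrices with $\|M_e\|_2\le L$, and put $v=\|\sum_e\mathbb EM_e^2\|_2$. Then*
$$\Pr\Big(\Big\|\sum_eM_e\Big\|_2\ge s\Big)\le2n\exp\Big(-\frac{s^2/2}{v+Ls/3}\Big).$$

## 4 SPARSITY BOUNDS FOR THE STRUCTURAL THREAT SET

We first treat rewiring, then pruning, and then transfer the results to deep networks. Appendices A–D contain the proofs.

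### 4.1 Sparsity under Rewiring

Keep each edge $ij$ with probability $h_ih_j$, and normalize by the target degrees $d_ih_i^2$. The expected normalized entry is exactly $g(A)_{ij}$, whatever $h$ is. This is the classical Doob transform. The difficulty is that the expected degree is $d_ih_i(Ph)_i$, which matches its target only where $Ph=h$.

We choose $h$ so that no expected degree substantially exceeds its target, and so that the nodes falling short have small total volume. Their missing edges can then be sent to a much larger part of the graph at little spectral cost, much like teleportation in PageRank (Brin & Page, 1998).

**Theorem 1 (Linear-Size Graphs in Every Threat Set).** *For every graph $A$ and every $0<\varepsilon\le1$,*
$$\operatorname{rew}_\varepsilon(A)\le C\varepsilon^{-6}.$$
*If $d_{\max}\le\varepsilon^{-2}\sqrt N$, then $\operatorname{rew}_\varepsilon(A)\le C\varepsilon^{-4}$.*

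*A randomized algorithm attains both bounds with an extra factor $\log^2(8N)$. It succeeds with probability at least $1-1/N$ and uses polynomially many real arithmetic operations and square roots.*

**Theorem 2 (Worst-Case Constructions).** *For every $0<\varepsilon\le1/40$, there are arbitrarily large graphs of each of the following kinds:*

1. *$d_{\max}\le C\varepsilon^{-4}$ and $\operatorname{rew}_\varepsilon(A)\ge c\varepsilon^{-4}$;*
2. *$d_{\max}\le C\varepsilon^{-4}\sqrt N$ and $\operatorname{rew}_\varepsilon(A)\ge c\varepsilon^{-6}$.*

**Remark 1 (Origin of the Exponents).** There are three factors of $\varepsilon^{-2}$. The first is the usual cost of sampling. The second arises because edges leaving a set can be spectrally invisible only if their destination has $\varepsilon^{-2}$ times its volume. The third is forced by simplicity. A hub may need more distinct neighbors than the dense part of the graph has nodes. Its edges must then be absorbed by an intermediate set, whose own edges must be absorbed again. Theorem 1 shows that this cannot be iterated further.

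### 4.2 Sparsity under Pruning

Without insertions, a degree deficit must be repaired along existing edges. It can then propagate through every degree scale of the graph.

**Theorem 3 (Sharp Limits of Edge Deletion).**

1. *For every graph $A$ and every $0<\varepsilon\le1$,*
$$\operatorname{prn}_\varepsilon(A)\le2\,\bar d(A)^{1-\varepsilon/200}.$$
2. *For all integers $k\ge2$ and $s\ge2^k$, there is a graph with $s^2\le N\le3s^2$ and $4^k/3\le\bar d(A)\le2\cdot4^k$ such that*
$$\operatorname{prn}_\varepsilon(A)\ge\tfrac1{12}\,\bar d(A)^{1-120\varepsilon}\qquad\text{for all }0<\varepsilon\le1/40.$$
3. *For every $0<\varepsilon<1$, there are $\alpha>0$ and arbitrarily large graphs with $\operatorname{prn}_\varepsilon(A)\ge N^\alpha$.*

**Remark 2 (Separation between Attack Types).** Take $s=2^k$ in part 2. Every subgraph in the threat set then has $\Omega(N^{2-120\varepsilon})$ nonzero filter entries. The same threat set contains a rewired graph with $O(N/\varepsilon^6)$ edges. Part 3 extends a polynomial separation to every budget below the norm of the filter itself.

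### 4.3 Consequences for Vanilla and Residual GCNs

Starting from $H^0=X$, a vanilla GCN computes $H^\ell=\sigma(g(A)H^{\ell-1}W^{\ell-1})$. A residual GCN adds $H^{\ell-1}$ to the right side. Suppose that $\sigma$ is $\mu_\sigma$-Lipschitz, $\sigma(0)=0$, and $\|W^\ell\|_2\le C_W$. Put $\rho=\mu_\sigma C_W$.

**Corollary 1 (One Sparse Graph for All Networks).** *For every $A$ and $0<\varepsilon\le1$, there is a simple graph $A'$ with $O(N/\varepsilon^6)$ edges such that, for all depths $K$, features, and admissible weights,*
$$\|H^K(A)-H^K(A')\|_F\le K\varepsilon\|X\|_F\cdot\begin{cases}\rho^K&\text{(vanilla)},\\ \rho(1+\rho)^{K-1}&\text{(residual)}.\end{cases}$$

*Proof.* Take $A'$ from Theorem 1 and apply the standard layerwise comparison. Set $\lambda=\rho$ for the vanilla model and $\lambda=1+\rho$ for the residual model. On either graph, $\|H^\ell\|_F\le\lambda^\ell\|X\|_F$. The errors satisfy $E_0=0$ and $E_\ell\le\lambda E_{\ell-1}+\varepsilon\rho\lambda^{\ell-1}\|X\|_F$. Induction gives the claim. ∎

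Conversely, consider a scalar linear network with $W^0=1$ that is either vanilla of depth one or residual with all later weights zero. Its worst error over $\|X\|_F\le1$ is exactly $\|g(A)-g(A')\|_2$. The lower bounds therefore apply to uniform approximation of these networks.

## 5 CONCLUSION

Every structural threat set contains a graph of linear size. The optimal average degree is of order $\varepsilon^{-6}$ in general and $\varepsilon^{-4}$ in the absence of very large hubs. Deletions alone can save only a small power of the average degree. Degree normalization can thus replace edge weights in sparsification, provided that edges may also be inserted.

## LIMITATIONS

The results are worst-case statements, and we report no experiments. Constants are not optimized, and the coefficient of $\varepsilon$ in the pruning exponent remains undetermined. The efficient algorithm loses a factor $\log^2(8N)$. Corollary 1 controls representations in Frobenius norm, which does not give a comparable relative error at each node. We do not claim that its depth dependence is optimal.

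## A NORMALIZATION AND ROUNDING

Unmarked norms are Euclidean or spectral. For a positive vector $t$ of target degrees, let $[M]_t$ be the matrix with entries $M_{ij}/\sqrt{t_it_j}$.

**Lemma 1 (Normalization).**

*(a) If $M\ge0$ has row sums at most $\alpha t_i$ and column sums at most $\beta t_j$, then $\|[M]_t\|\le\sqrt{\alpha\beta}$.*

*(b) If the degrees of $A'$ satisfy $|d'_i/t_i-1|\le\eta\le1$ for all $i$, then $\|[\tilde A']_t-g(A')\|\le3\eta$.*

*Proof.* Part (a) is Schur's test. By Cauchy–Schwarz,
$$|x^\top[M]_ty|^2\le\Big(\sum_{ij}M_{ij}\frac{x_i^2}{t_i}\Big)\Big(\sum_{ij}M_{ij}\frac{y_j^2}{t_j}\Big)\le\alpha\beta\|x\|^2\|y\|^2.$$
For (b), write $[\tilde A']_t=Sg(A')S$ with $S=\operatorname{diag}(\sqrt{d'_i/t_i})$. Since $\|S-I\|\le\eta$, the error is at most $\eta(2+\eta)$. ∎

In the upper-bound proofs, put $\delta=\varepsilon/200$ and $\Gamma=\delta^{-2}$. We take $R=\Gamma$ for existence and $R=\Gamma\log^2(8N)$ for the algorithm. Define
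$$b_i=R\Big(1+\sum_{j\sim i}\frac1{d_j}\Big),\qquad f_i=\min\{1,b_i/d_i\}.$$
Then $\sum_i d_if_i\le\sum_i b_i=2RN$.

Consider targets with $\min\{d_i,b_i\}\le t_i\le d_i$. Call $i$ *full* if $t_i=d_i$, and *low* if $t_i<R$. A node that is not full has $t_i\ge b_i\ge R$. In particular, low nodes are full.

**Lemma 2 (Rounding with Degree Control).** *Let $t$ be as above. Let $p$ be symmetric with $0\le p\le\tilde A$ and row sums $s_i\le2t_i$. Suppose that $p_{ij}=\tilde A_{ij}$ whenever $i$ and $j$ are both full, including $i=j$. Then some subgraph $B\le A$ retains every edge with $p_{ij}=1$ and satisfies*
$$\|[\tilde B-p]_t\|\le55\delta,\qquad |d_i^B-s_i|\le28\delta t_i\quad\text{for every node $i$ that is not low}.$$
*If $R=\Gamma\log^2(8N)$, independent sampling gives such a subgraph with probability at least $1-1/N$.*

*Proof.* Keep each edge $ij$, $i\ne j$, according to an independent Bernoulli variable $\xi_{ij}$ of mean $p_{ij}$. Only edges with $0<p_{ij}<1$ are random. Let $e_i,e'_i$ be the standard basis of $\mathbb R^{2N}$. We attach a vector to each random edge.

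If neither endpoint is low, set
$$u_{ij}=\frac{e_i+e'_i}{\sqrt{t_i}}+\frac{e_j+e'_j}{\sqrt{t_j}},\qquad\text{so that }\|u_{ij}\|^2\le\frac4R.$$
If $i$ is low, then $j$ is not full, so $t_j\ge b_j\ge R>t_i=d_i$. In this case set
$$u_{ij}=\frac{e_i+e_j}{(t_it_j)^{1/4}}+\frac{e'_j}{\sqrt{t_j}},\qquad\text{so that }\|u_{ij}\|^2\le\frac3{\sqrt{t_it_j}}.$$

Each vector has at most four nonzero coordinates, so $uu^\top\preceq4\operatorname{diag}(u(z)^2)$. The variance parameter of Fact 1 therefore satisfies
$$v\le4\max_z\sum_{ij}p_{ij}\|u_{ij}\|^2u_{ij}(z)^2,$$
where the sum runs over random edges and $z$ over coordinates.

Edges of the first type contribute at most $8/R$ at any coordinate. An edge of the second type contributes at most $3p_{ij}/(t_it_j)$ at each of its coordinates. At a low endpoint $i$, these terms sum to at most $6/R$. At either coordinate of the other endpoint $j$, they sum to at most
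$$\frac3{b_j}\sum_{i\sim j}\frac1{d_i}\le\frac3R.$$
Hence $v\le44/R$. By Fact 1, some outcome of $\Xi=\sum(\xi_{ij}-p_{ij})u_{ij}u_{ij}^\top$ has $\|\Xi\|\le27\delta$.

The off-diagonal entries of the unprimed block of $\Xi$ are those of $[\tilde B-p]_t$. Removing the diagonal of that block at most doubles its norm. Moreover, $p_{ii}\ne1$ only if $t_i\ge R$, so the loops contribute at most $\delta^2$. This proves the first bound.

If $i$ is not low, the diagonal entry of $\Xi$ at $e'_i$ is $\sum_{j\ne i}(B_{ij}-p_{ij})/t_i$. Adding the loop proves the second bound.

Finally, let $R=\Gamma\log^2(8N)$. Fact 2 with $L=4/\sqrt R$ gives $\Pr(\|\Xi\|\ge27\delta)\le4N(8N)^{-4}\le1/N$. ∎

## B PROOF OF THEOREM 1

**Step 1: Degree demands.** Put $\kappa=2\sqrt{\Gamma RN}$, and call $i$ a *hub* if $\min\{d_i,b_i\}>\kappa$. There are at most $2RN/\kappa$ hubs. Define
$$c_j=\Gamma\sum_{\text{hubs }i\sim j}f_i,\qquad a_j=\max\{b_j,c_j\},\qquad Q=\sum_ja_j.$$
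Then $c_j\le\kappa/2$ and $\sum_jc_j\le2\Gamma RN$. Consequently,
$$2RN\le Q\le4\Gamma RN,\qquad \kappa^2\le2\Gamma Q.\tag{1}$$
If $d_{\max}\le\varepsilon^{-2}\sqrt N$, there are no hubs and $Q=2RN$.

It suffices to construct $A'\in\Delta_A(\varepsilon)$ with $\operatorname{vol}(A')\le42\Gamma Q$. Its average degree is then at most $168\Gamma^2R$ in general, and at most $84\Gamma R$ without hubs. If $\operatorname{vol}(A)\le25\Gamma Q$, take $A'=A$. Otherwise put $\theta=25\Gamma Q/\operatorname{vol}(A)<1$.

**Step 2: Target degrees.** Let $\phi_i=\min\{1,a_i/d_i\}^{1/2}$, and let $h$ solve the optimal stopping equation
$$h=\max\{\sqrt\theta,\ \phi,\ (1-\delta)Ph\}.\tag{2}$$
The right side is a monotone contraction in the supremum norm, so the solution exists and is unique. Iterating from zero shows that
$$h\le1,\qquad h\le\sqrt\theta+\sum_{k\ge0}(1-\delta)^kP^k\phi,$$
because the map does not increase either upper bound.

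Set $t_i=d_ih_i^2$. Then $\min\{d_i,a_i\}\le t_i\le d_i$. The matrix $P$ has norm one on $\ell^2(d)$, and $\sum_i d_i\phi_i^2\le Q$. Therefore
$$25\Gamma Q\le\sum_it_i\le\big(5\sqrt{\Gamma Q}+\delta^{-1}\sqrt Q\big)^2=36\Gamma Q.\tag{3}$$

Put $p^0_{ij}=\tilde A_{ij}h_ih_j$, so that $[p^0]_t=g(A)$. Row $i$ of $p^0$ sums to $t_i(Ph)_i/h_i\le t_i/(1-\delta)$. If $h_i\ne\phi_i$, this sum is at least $t_i$. Indeed, either $h_i=\sqrt\theta\le(Ph)_i$ or $h_i=(1-\delta)(Ph)_i$.

**Step 3: Repairing hubs along existing edges.** Suppose that the row sum of a hub $i$ is less than $t_i$. Then $h_i=\phi_i$. Since $b_i>\kappa>c_i$, we have $h_i^2=f_i$. By continuity, there is $\lambda_i\in[0,f_i]$ with
$$\sum_{j\sim i}\max\{h_ih_j,\lambda_i\}=t_i.$$
For these hubs put $Y_{ij}=\tilde A_{ij}(\lambda_i-h_ih_j)_+$. Let all other rows of $Y$ be zero.

If $Y_{ij}>0$, then $h_j<h_i\le1$. This gives $Y_{ji}=0$ and $t_j\ge a_j\ge c_j$. Thus $Y$ has row sums at most $t_i$, and each nonzero column sums to at most $c_j/\Gamma\le\delta^2t_j$. Lemma 1(a) yields $\|[Y]_t\|\le\delta$.

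Put $p=p^0+Y+Y^\top$. Every modified entry equals some $\lambda_i\le1$, and entries between full nodes are unchanged. The row sums are at most $(1+2\delta)t_i$. Hence Lemma 2 applies to $p$.

Let $U$ be the set of non-hubs with $h_i=\phi_i$. Rows of $p$ outside $U$ sum to at least $t_i$. For $i\in U$ we have $t_i=\min\{d_i,a_i\}$, so
$$t_i\le\kappa\quad(i\in U),\qquad\sum_{i\in U}t_i\le Q.\tag{4}$$
Every low node belongs to $U$, since it has $h_i=\phi_i=1$ and $d_i\le\min\{R,N\}\le\kappa$.

Take $B$ from Lemma 2. Low nodes satisfy $d_i^B\le d_i=t_i$. It follows that
$$d_i^B\le(1+30\delta)t_i\quad\text{for all }i,\qquad d_i^B\ge(1-28\delta)t_i\quad\text{for }i\notin U.\tag{5}$$
By (3)–(5),
$$\operatorname{vol}(B)\ge\tfrac12(25\Gamma Q-Q)\ge12\Gamma Q.\tag{6}$$

**Step 4: Repairing the remaining nodes by insertions.** Start from $B$. While some $i\in U$ has current degree less than $t_i$, let it *send* a new edge to a node $j$ outside its current closed neighborhood. We require $n_j+1\le\delta^2t_j$, where $n_j$ counts the edges that $j$ has already *received*.

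Each $i$ sends fewer than $t_i$ edges, since its initial degree is at least one. Hence $\sum_jn_j\le Q$ throughout.

A recipient always exists. Otherwise, let $S$ be the current closed neighborhood of $i$. We have $|S|<\kappa$ by (4), and $t_j<\Gamma(n_j+1)$ for every $j\notin S$. Counting the entries of $\tilde B$ inside and outside $S\times S$, and using (1) and (5), gives
$$\operatorname{vol}(B)\le|S|^2+2\sum_{j\notin S}d_j^B\le\kappa^2+4\Gamma(Q+N)\le10\Gamma Q.$$
This contradicts (6).

The process ends with a simple graph $A'=B+Z+Z^\top$, where $Z_{ij}=1$ records an edge sent from $i$ to $j$. Lemma 1(a) gives $\|[Z]_t\|\le\delta$.

Immediately after sending an edge, a low node has degree at most $t_i$, because its target is an integer. Any other sender has degree less than $t_i+1\le(1+\delta^2)t_i$. Received edges add at most $\delta^2t_i$. Every node of $U$ ends with degree at least $t_i$. Together with (5), these facts give $|d'_i/t_i-1|\le31\delta$ for all $i$.

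**Step 5: Error and size.** We have
$$[\tilde A']_t-g(A)=[\tilde B-p]_t+[Y+Y^\top]_t+[Z+Z^\top]_t.$$
Lemmas 1(b) and 2 give
$$\|g(A')-g(A)\|\le(93+55+2+2)\delta\le\varepsilon.$$
By (3), $\operatorname{vol}(A')\le(1+31\delta)\cdot36\Gamma Q\le42\Gamma Q$.

**Computation.** With $R=\Gamma\log^2(8N)$, the subgraph $B$ is obtained by independent sampling. Each $\lambda_i$ is found by sorting, and Step 4 is greedy.

Equation (2) is solved by policy iteration. Put $\omega=\max\{\sqrt\theta,\phi\}$. For a node set $J$, let $h^J$ solve the linear system $h=\omega$ off $J$ and $h=(1-\delta)Ph$ on $J$. Start from $J=\varnothing$, and repeatedly add the nodes where $(1-\delta)Ph^J>h^J$.

The increment $u$ between consecutive solutions vanishes off the new set and satisfies $u\ge(1-\delta)Pu$ on it. Considering its minimum shows that $u\ge0$. Thus $h^J\ge\omega$ throughout, and after at most $N$ rounds $h^J$ solves (2). ∎

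## C PROOF OF THEOREM 2

Fix $A'\in\Delta_A(\varepsilon)$. Write $g=g(A)$, $g'=g(A')$, and $x=\sqrt{d'}$. Then
$$g'x=x,\qquad\|x\|^2=\operatorname{vol}(A'),\qquad x_ig'_{ij}x_j=\tilde A'_{ij}.$$
Set subscripts denote restrictions. Blocks of $g$ are bounded by Lemma 1(a) with $t=d$.

### C.1 The Exponent Four

Let $m=\lceil\varepsilon^{-2}\rceil$, and let $n$ be any multiple of $m^2$. Take sets $\mathcal L$ and $\mathcal C$ of $n$ nodes each. Partition $\mathcal L$ into $m$-cliques and $\mathcal C$ into $m^2$-cliques. Join the two sets by an $m$-regular bipartite graph. Their degrees are $2m$ and $m^2+m$.

We have $\|g_{\mathcal L\mathcal L}\|=1/2$ and $\|g_{\mathcal L\mathcal C}\|\le m^{-1/2}\le\varepsilon$. Restricting $x=g'x$ to $\mathcal L$ gives $\|x_{\mathcal L}\|\le\frac12\|x_{\mathcal L}\|+2\varepsilon\|x\|$. Hence
$$\|x_{\mathcal L}\|\le4\varepsilon\|x\|.$$

For a clique $S\subseteq\mathcal L$, the entries of $g'_{SS}$ sum to at least $(1/2-\varepsilon)m\ge m/4$. Its Frobenius norm is at most $1/2+\varepsilon\sqrt m\le2\varepsilon\sqrt m$. By Cauchy–Schwarz, it has at least $m/(64\varepsilon^2)$ nonzero entries.

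Summing over cliques gives $\|x_{\mathcal L}\|^2\ge n/(64\varepsilon^2)$. Therefore $\bar d(A')\ge\varepsilon^{-4}/2048$. ∎

### C.2 The Exponent Six

**Construction.** For any integer $q\ge1$, set
$$k=\Big\lfloor\frac1{100\varepsilon^2}\Big\rfloor,\qquad m=k\Big\lceil\frac{16}{\varepsilon^2}\Big\rceil,\qquad n=60qm^2.$$
For each $1\le a\le q$, take:

- a set $\mathcal R_a$ of $n$ nodes, partitioned into $k$-cliques;
- an independent set $\mathcal L_a$ of $15n$ nodes;
- an independent set $\mathcal H_a$ of $k$ nodes, joined completely to $\mathcal R_a\cup\mathcal L_a$.

Let $\mathcal R,\mathcal L,\mathcal H$ be the respective unions, and put $\mathcal O=\mathcal R\cup\mathcal L\cup\mathcal H$. Add a clique $\mathcal C$ of $n/2$ nodes. Split each of $\mathcal C$ and $\mathcal L$ into $30qm$ equal groups, of sizes $m$ and $30qm$ respectively. Join corresponding groups completely.

The degrees on $\mathcal R,\mathcal H,\mathcal L,\mathcal C$ are
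$$2k,\qquad16n+1,\qquad m+k+1,\qquad30qm^2+30qm.$$
Since $16nq\le N\le17nq$, we have $n\le2m\sqrt N$. Thus $d_{\max}=16n+1\le C\varepsilon^{-4}\sqrt N$. The block norms satisfy
$$\|g_{\mathcal R\mathcal R}\|=\tfrac12,\qquad\|g_{\mathcal R\mathcal H}\|\le32^{-1/2},\qquad\|g_{\mathcal H\mathcal L}\|\le\sqrt{k/m}\le\varepsilon/4,\qquad\|g_{\mathcal L\mathcal C}\|\le m^{-1/2}\le\varepsilon.$$
The diagonal blocks on $\mathcal H$ and $\mathcal L$ have norm at most $1/m$. In particular, $\|g_{\mathcal O\mathcal O}\|\le3/4$ and $\|g_{\mathcal O\mathcal C}\|\le\varepsilon$.

**Step 1: Nodes of $\mathcal H$ keep large degrees.** Every row of $g'-g$ has squared norm at most $\varepsilon^2\le1/(100k)$.

Suppose that at least half the nodes of a clique in $\mathcal R$ have $d'_j>4k$. Between these nodes, entries of $g'$ are below $1/(4k)$, whereas those of $g$ equal $1/(2k)$. The row of any one of them then has squared error at least $1/(32k)$, a contradiction. Hence each $\mathcal R_a$ has at least $n/2$ nodes with $d'_j\le4k$.

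Now suppose that $i\in\mathcal H_a$ has $d'_i\le2n$. For each of these nodes $j$, either $g'_{ij}=0$ or $g'_{ij}\ge(8kn)^{-1/2}\ge2g_{ij}$. In both cases $|g'_{ij}-g_{ij}|\ge g_{ij}$. Row $i$ then has squared error at least
$$\frac n2\cdot\frac1{34kn}=\frac1{68k},$$
again a contradiction. Therefore $d'_i>2n$ on $\mathcal H$, and
$$\|x_{\mathcal H}\|^2\ge2nkq.\tag{7}$$

**Step 2: The volume of $\mathcal O$ is larger by a factor of order $\varepsilon^{-2}$.** For a matrix $M$, let $\Phi(M)$ be $M_{\mathcal H\mathcal O}$ with the blocks $\mathcal H_a\times\mathcal R_a$ set to zero. These blocks have disjoint rows and disjoint columns, so $\|\Phi(M)\|\le2\|M\|$. Also $\|\Phi(g)\|\le\varepsilon/4+1/m\le\varepsilon$. Hence $\|\Phi(g')\|\le3\varepsilon$.

A node $i\in\mathcal H_a$ has at most $3n/2$ neighbors in $\mathcal R_a\cup\mathcal C$. Since $d'_i>2n$,
$$\tfrac14\|x_{\mathcal H}\|^2\le\sum_{i\in\mathcal H}\Big(d'_i-\frac{3n}2\Big)\le x_{\mathcal H}^\top\Phi(g')x_{\mathcal O}\le3\varepsilon\|x_{\mathcal H}\|\|x_{\mathcal O}\|.$$
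Thus $\|x_{\mathcal H}\|\le12\varepsilon\|x_{\mathcal O}\|$.

**Step 3: The total volume is larger by another such factor.** Restricting $x=g'x$ to $\mathcal O$ gives $\|x_{\mathcal O}\|\le\frac34\|x_{\mathcal O}\|+2\varepsilon\|x\|$. Hence $\|x_{\mathcal O}\|\le8\varepsilon\|x\|$. Combining this with Step 2 and (7),
$$\bar d(A')=\frac{\|x\|^2}N\ge\frac{2k}{17\cdot96^2\,\varepsilon^4}\ge c\varepsilon^{-6}.\qquad∎$$

## D PROOF OF THEOREM 3

### D.1 The Upper Bound

Use the notation of Appendix A with $R=\Gamma$. Define
$$w=\min\Big\{1,\ \sum_{k\ge0}2^{-k}P^kf\Big\}.$$
The series is the iteration of Rubio de Francia (1984). Passing to a fractional power, as we do next, follows the construction of weights by Coifman & Rochberg (1980). Since $P$ preserves degree-weighted sums,
$$f\le w\le1,\qquad Pw\le2w,\qquad\sum_id_iw_i\le4RN.$$

Set $t_i=d_iw_i^\delta$ and $p_{ij}=\tilde A_{ij}\max\{w_i,w_j\}^\delta$. Then $\min\{d_i,b_i\}\le t_i\le d_i$. The inequality $\max\{1,z^\delta\}\le1+\delta z$ shows that row $i$ of $p$ has sum in $[t_i,(1+2\delta)t_i]$. Every edge at a full node has $p_{ij}=1$.

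Lemma 2 gives a subgraph $B$. Low nodes retain all their edges, so $|d_i^B/t_i-1|\le30\delta$ for every node.

It remains to compare $[p]_t$ with $g=g(A)$. For $w_j\ge w_i$,
$$0\le([p]_t-g)_{ij}=g_{ij}\big((w_j/w_i)^{\delta/2}-1\big)\le\delta g_{ij}\sqrt{w_j/w_i}.$$
Thus $0\le[p]_t-g\le\delta(M+M^\top)$, where $M_{ij}=g_{ij}\sqrt{w_j/w_i}$. By Cauchy–Schwarz,
$$|y^\top Mz|^2\le\Big(\sum_iy_i^2\frac{(Pw)_i}{w_i}\Big)\|z\|^2\le2\|y\|^2\|z\|^2.$$
The spectral norm is monotone on nonnegative matrices, so $\|[p]_t-g\|\le3\delta$. Lemmas 1(b) and 2 now give $\|g(B)-g\|\le(90+55+3)\delta\le\varepsilon$.

Finally, Hölder's inequality and $\delta\le1/200$ give
$$\bar d(B)\le\frac{1+30\delta}N\sum_id_iw_i^\delta\le(1+30\delta)(4\delta^{-2})^\delta\,\bar d(A)^{1-\delta}\le2\,\bar d(A)^{1-\delta}.\qquad∎$$

### D.2 The Lower Bounds

**Construction.** Fix integers $r,k\ge2$ and $s\ge r^k$. Take independent sets $V_0,\dots,V_k$ with $|V_0|=s^2$ and $|V_j|=r^js$ for $j\ge1$. Join $V_j$ completely to $V_{j+1}$ for $1\le j<k$. Split each of $V_0,V_1$ into $s$ equal groups, and join corresponding groups completely. Then $s^2\le N\le3s^2$.

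A node in $V_0$ has $r$ neighbors. For $1\le j<k$, a node in $V_j$ has $r^{j-1}s$ neighbors in $V_{j-1}$ and $r^{j+1}s$ in $V_{j+1}$.

Let $v_j=\sum_{i\in V_j}d_i$, and let $\pi_{jl}$ be the probability that $P$ moves a node of $V_j$ into $V_l$. Edge counting and Lemma 1(a) give
$$v_j\pi_{jl}=v_l\pi_{lj},\qquad\|g_{V_jV_l}\|\le\sqrt{\pi_{jl}\pi_{lj}}.\tag{8}$$

Let $A'\le A$ lie in $\Delta_A(\varepsilon)$, and put $g'=g(A')$ and $x=\sqrt{d'}$. Because $A'$ is a subgraph, $g'$ is block tridiagonal.

**Part 2.** Take $r=2$, and set $y_j=\|x_{V_j}\|/\sqrt{v_j}$. The volumes are
$$v_0=3s^2,\qquad v_j=2^js+\tfrac52\,4^js^2\quad(1\le j<k),\qquad v_k=2^ks+\tfrac12\,4^ks^2.$$
For $j<k$, write $p_j=\pi_{j,j+1}$ and $q_j=\pi_{j,j-1}$, with $q_0=y_{-1}=0$. We have $p_j\ge1/2$, $q_j\le p_j/4$, and $v_{j+1}\le4v_j$. Also $v_{j-1}\le v_j$ for $1\le j<k$.

Restricting $x=g'x$ to $V_j$ and using (8) yields
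$$y_j\le(q_j+\varepsilon)y_{j-1}+(1-p_j-q_j+\varepsilon)y_j+(p_j+2\varepsilon)y_{j+1}.$$
Suppose that $y_{j-1}\le(1+40\varepsilon)y_j$, as holds for $j=0$. Since $40\varepsilon\le1$,
$$(p_j-40\varepsilon q_j-3\varepsilon)y_j\le(p_j+2\varepsilon)y_{j+1}.$$
Dividing by $p_j$ gives $(1-16\varepsilon)y_j\le(1+4\varepsilon)y_{j+1}$, and hence $y_j\le(1+40\varepsilon)y_{j+1}$. By induction and $y_0^2\ge1/3$,
$$\operatorname{vol}(A')\ge v_ky_k^2\ge\tfrac13e^{-80\varepsilon k}v_k.$$

Moreover, $\operatorname{vol}(A)=N+s^2\sum_{j=1}^k4^j$ lies between $4^ks^2$ and $2\cdot4^ks^2\le4v_k$. This gives the stated range of $\bar d(A)$, and in particular $\bar d(A)\ge2^k$. Consequently,
$$\bar d(A')\ge\tfrac1{12}e^{-80\varepsilon k}\,\bar d(A)\ge\tfrac1{12}\,\bar d(A)^{1-120\varepsilon}.$$

**Part 3.** Choose $r$ with $\lambda:=\varepsilon+3/r<1$, and take $s=r^k$. By (8), every block of $g$ on $V_0\cup\dots\cup V_{k-1}$ has norm at most $1/r$. This block tridiagonal submatrix therefore has norm at most $3/r$.

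Let $\Pi_j$ project onto $V_0\cup\dots\cup V_j$. For $j\le k-2$,
$$\|\Pi_jx\|=\|\Pi_jg'\Pi_{j+1}x\|\le\lambda\|\Pi_{j+1}x\|.$$
Since $\|\Pi_0x\|^2\ge s^2$, we obtain $\bar d(A')\ge\frac13\lambda^{-2(k-1)}$. Also $N\le3r^{2k}$. Thus $\bar d(A')\ge N^\alpha$ for any fixed $0<\alpha<\log(1/\lambda)/\log r$ and all sufficiently large $k$. ∎
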